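\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\Ct}{\widetilde C_{\lambda,H}}

\title{A Short Proof of Closed-Loop Non-Asymptotic Convergence\\
for PPO with Learned Critics and Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal Policy Optimization with clipping (PPO-Clip) trains an actor and a
critic on the same reused rollouts, so the errors of each feed into the other.
Su, Liu, Zhang, and Wu recently proved explicit finite-time bounds on policy
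stationarity and critic tracking for this closed loop. We give a short,
self-contained proof of their main theorem under the same hypotheses. One
pointwise inequality replaces the analysis of clipping events. One identity in
the critic's regression residuals bounds the bias of generalized advantage
estimation. The feedback term then cancels in a weighted sum of two one-step
inequalities, which leaves no coupled system to solve. The argument also
improves the result: the admissible coupling range grows from $\rho<1$ to
$\rho<15/2$, and the stationarity bound loses its amplification factor
$(1-\rho)^{-1}$.
\end{abstract}

\section{Introduction}

\emph{Proximal Policy Optimization} with clipping, or PPO-Clip
\citep{schulman2017}, is a standard method in reinforcement learning. It
collects a batch of trajectories and uses that batch for several updates of an
\emph{actor} and a \emph{critic}. The critic supplies the actor's labels through
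generalized advantage estimation (GAE) \citep{schulman2016}, and each actor step
changes the value function that the critic is learning. \citet{su2026} proved a
joint finite-time guarantee for this process that accounts for clipping, GAE,
and batch reuse.

\paragraph{Existing Gap.}
Their proof is the only one we know of. It passes through eight auxiliary
results: two on GAE, three on clipping, one on batch reuse, and two open-loop
convergence theorems. It then solves a system of inequalities in four time
averages. This last step puts a factor $(1-\rho)^{-1}$ in both conclusions,
where $\rho$ measures the actor--critic coupling. We ask how much of this
structure the theorem needs.

\paragraph{Technical Challenges.}
A proof has to deal with three features of the algorithm. \emph{First}, the
clipped direction is discontinuous and depends on the sign of a label computed
from the reused data. \emph{Second}, the bias of GAE must be bounded with a
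coefficient that vanishes at $\lambda=1$. \emph{Third}, the critic's lag depends
on the length of the actor's step, which in turn depends on that lag.

\paragraph{Contributions and Results.}
We prove the theorem of \citet{su2026}, restated as Theorem~\ref{thm:main}, from
two lemmas and one telescoping sum. Each of the three features is handled by one
observation.

\textbf{1. Clipping is a reweighting.}
PPO-Clip multiplies an on-policy sample direction by a scalar $\omega$. If $r$
is the probability ratio and $\delta$ the clipping range, every sample satisfies
\[
 |\omega-1|\le |r-1|/\delta .
\]
Comparing $\omega$ directly with $1$ controls clipping and importance weighting
together. We need no case analysis on the advantage sign, no probability of a
clipping event, and no derivative of the population surrogate.

\textbf{2. GAE is a combination of regression residuals.}
GAE equals the current Monte Carlo residual minus a weighted sum of later
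residuals. The current residual yields the exact policy gradient, and the
weights of the later ones sum to at most the required bias coefficient. The
true advantage function and true-value GAE never appear.

\textbf{3. The feedback cancels.}
The actor's ascent inequality gains a multiple of the squared mean step, and
the critic's tracking inequality loses a multiple of the same quantity.
Following a device of \citet{chen2021} from bilevel optimization, we add the two
so that this quantity drops out. The result, Proposition~\ref{prop:weighted},
contains both conclusions of the theorem with better constants.

\paragraph{Scope and limitations.}
We treat the main, synchronous theorem and keep its restrictive premises,
including finite trajectory support and a realizable critic. We do not reprove
the separate results of \citet{su2026} on tabular function classes, early
stopping, or asynchronous updates.

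\section{Preliminaries and Problem Formulation}\label{sec:prelim}

The model and assumptions in this section are those of \citet{su2026}.

\subsection{Finite-Horizon Episodic Setting}

A trajectory $\tau=(s_0,a_0,\dot r_0,\dots,s_{H-1},a_{H-1},\dot r_{H-1},s_H)$
of a Markov decision process lists states, actions, and rewards. Each state
records its time. The policy $\pi_\theta$ is differentiable in $\theta$, while
the initial law and the transition and reward kernels do not depend on $\theta$.
All policies give positive probability to the same actions. The trajectory laws
$P_\theta$, with expectations $\E_\theta$, have a common finite support $\Omega$
of size $S_{\rm traj}$. Given a discount $\gamma\in[0,1]$ and a terminal value
$v_H$, set
\[
 G_h=\sum_{j=h}^{H-1}\gamma^{j-h}\dot r_j+\gamma^{H-h}v_H(s_H),\qquad
 V^{\pi_\theta}(s_h)=\E_\theta[G_h\mid s_h],\qquad
 J(\theta)=\frac1H\E_\theta G_0 .
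\]
The score at time $h$ is $z_h=\nabla_\theta\log\pi_\theta(a_h\mid s_h)$. Empty
sums are zero and $0^0=1$.

\subsection{Actor--Critic Framework}

The critic $V_w$ has the matched boundary value $V_w(s_H)=v_H(s_H)$. Its
population loss is
\[
 \cL_c(\theta,w)=\frac1H\sum_{h<H}\E_\theta\big(V_w(s_h)-G_h\big)^2,
\]
and $w^\star(\theta)$ is a selected minimizer. For $\lambda\in[0,1]$, the raw
GAE label is
\[
 \widehat A_h=\sum_{\ell=0}^{H-1-h}(\gamma\lambda)^\ell
 \big[\dot r_{h+\ell}+\gamma V_w(s_{h+\ell+1})-V_w(s_{h+\ell})\big].
\]
For a \emph{sample} $(\tau,h)\in\Omega\times\{0,\dots,H-1\}$, define the
on-policy actor and critic directions
\begin{equation}\label{eq:directions}
 \phi(\tau,h)=\gamma^hz_h\widehat A_h,\qquad
 \psi(\tau,h)=2\big(V_w(s_h)-G_h\big)\nabla_wV_w(s_h).
\end{equation}

\subsection{PPO-Clip Surrogate and Finite-Batch Protocol}

\paragraph{Clipped sample direction.}
Fix $\delta\in(0,1)$ and a behavior parameter $\bar\theta$, and let
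$r=r(\tau,h)=\pi_\theta(a_h\mid s_h)/\pi_{\bar\theta}(a_h\mid s_h)$. With its
label held fixed, the sample surrogate
\[
 \gamma^h\min\big\{r\widehat A_h,\
 \operatorname{clip}(r,1-\delta,1+\delta)\widehat A_h\big\}
\]
is piecewise linear in $r$, with slopes $\gamma^h\widehat A_h$ and $0$. At a
kink, a fixed measurable samplewise rule selects a slope between these two,
endpoints allowed. Since $\nabla_\theta r=rz_h$, the direction used by the
algorithm is
\begin{equation}\label{eq:omega}
 \omega\phi,\qquad\text{where}\quad \omega=\alpha r,\quad
 \alpha\in[0,1],\quad\text{and }\alpha=1\text{ whenever }|r-1|<\delta .
\end{equation}

\paragraph{Joint updates.}
The algorithm starts from a fixed $\theta_0$ and runs $N$ epochs of $K$ updates,
indexed by $t=nK+k<T=NK$. Epoch $n$ sets $\bar\theta=\theta_{nK}$ and draws $B$
trajectories that are i.i.d.\ from $P_{\bar\theta}$ given the past. Their
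empirical law is $\widehat P_n$. Each update in the epoch is
\[
 \theta_{t+1}=\theta_t+\eta g_t,\qquad w_{t+1}=w_t-\beta_cg^c_t,
\]
where $g_t$ and $g_t^c$ are minibatch averages of $\omega\phi$ and $\psi$,
evaluated at $(\theta_t,w_t)$. Minibatches are drawn from the stored batch
uniformly with replacement, either as samples or as whole trajectories averaged
over $h$. The actor and critic may share them. The history $\cF_t$ contains the
stored batch and everything else that precedes the minibatch draws at step $t$.
The tracking error is $\Delta_t=\|w_t-w^\star(\theta_t)\|^2$.

\subsection{Objective of the Analysis and Assumptions}

We want to bound the two averages
\[
 \bar G=\frac1T\sum_{t<T}\E\|\nabla J(\theta_t)\|^2,\qquad
 \bar\Delta=\frac1T\sum_{t<T}\E\Delta_t .
\]
The following conditions are required for all trajectories in $\Omega$, on
parameter regions that contain the iterates and the segments joining them.

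\begin{assumption}[Smooth objective]\label{ass:smooth}
$J\le J_{\max}$, and $\nabla J$ is $L_J$-Lipschitz.
\end{assumption}

\begin{assumption}[Conditional variances]\label{ass:var}
$\E[\|g_t-\E[g_t\mid\cF_t]\|^2\mid\cF_t]\le\sigma_a^2$, and the same holds for
$g_t^c$ with $\sigma_c^2$.
\end{assumption}

\begin{assumption}[Boundedness and coverage]\label{ass:bounded}
$|\widehat A_h|\le A_{\max}$, $\|z_h\|\le G_\pi$, $r\le R_{\max}$,
$|G_h|\le G_{\max}$, $|V_w|\le V_{\max}$, and $\|\nabla_wV_w\|\le G_V$.
An action probability floor $p_{\min}$ allows $R_{\max}=1/p_{\min}$. In
particular,
\[
 \|\phi\|\le G_\pi A_{\max},\qquad
 \|\psi\|\le Q_c:=2(V_{\max}+G_{\max})G_V .
\]
\end{assumption}

\begin{assumption}[Critic geometry]\label{ass:critic}
On a convex region containing the critic iterate and the stationary minimizer
$w^\star(\theta)$, the loss $\cL_c(\theta,\cdot)$ is convex, has
$L_c$-Lipschitz gradient, and satisfies
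$\cL_c(\theta,w)-\cL_c(\theta,w^\star(\theta))
\ge\frac{\mu_q}2\|w-w^\star(\theta)\|^2$ with $\mu_q>0$.
The map $w^\star$ is $L_{w^\star}$-Lipschitz.
\end{assumption}

\begin{assumption}[Realizability]\label{ass:value}
$V_{w^\star(\theta)}=V^{\pi_\theta}$, and $w\mapsto V_w(s)$ is $L_V$-Lipschitz
for each $s$.
\end{assumption}

\begin{assumption}[Population KL budget]\label{ass:kl}
Almost surely, at every step $t$,
\[
 \frac1H\sum_{h<H}\E_{\bar\theta}\,
 \mathrm{KL}\big(\pi_{\bar\theta}(\cdot\mid s_h)\,\|\,
 \pi_{\theta_t}(\cdot\mid s_h)\big)\le\kappa .
\]
\end{assumption}

\citet{su2026} also list a Polyak--\L{}ojasiewicz condition, which we do not
use. We take $\E\Delta_0<\infty$.\footnote{Otherwise the constant $U$ below is
infinite, and only the actor bound with $a=0$ has content. That case follows by
averaging \eqref{eq:actor} alone.}

\section{Main Results}

This section states the theorem and the sharper inequality behind it. The
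proofs are in Appendices~\ref{app:lemmas} and~\ref{app:closed}.

\subsection{Convergence of PPO-Clip}

We use exactly the constants of \citet{su2026}:
\begin{gather*}
 \Ct=\gamma(1-\lambda)\sum_{j=0}^{H-2}(\gamma\lambda)^j,\qquad
 a=4G_\pi^2L_V^2\Ct^2,\qquad
 d=\frac{40L_{w^\star}^2\eta^2}{\mu_q^2\beta_c^2},\qquad \rho=10ad,\\
 \epsilon_B=\min\Big\{1,\frac{S_{\rm traj}}{4B}\Big\},\qquad
 E_c=8Q_c^2\epsilon_B+4Q_c^2H\kappa,\\
 F=16R_{\max}^2G_\pi^2A_{\max}^2\epsilon_B
   +8G_\pi^2A_{\max}^2\kappa\big[(1+\sqrt H)^2+(1+1/\delta)^2\big],\\
 A_0=\frac{4(J_{\max}-J(\theta_0))}{\eta T}+2L_J\eta\sigma_a^2,\qquad
 U=\frac{4\E\Delta_0}{\mu_q\beta_cT}+\frac{5\beta_c\sigma_c^2}{\mu_q}
   +\frac{40E_c}{\mu_q^2}.
\end{gather*}
All of them are nonnegative. Also $\Ct\le\gamma(1-\lambda^{H-1})\le\gamma$, so
$a=0$ if $\lambda=1$ or $H=1$.

\begin{theorem}[Closed-loop convergence of PPO-Clip; \citealp{su2026}]
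\label{thm:main}
Let the protocol of Section~\ref{sec:prelim} satisfy
Assumptions~\ref{ass:smooth}--\ref{ass:kl}, with $0<\eta\le1/(4L_J)$ and
$0<\beta_c\le\min\{\mu_q/(2L_c^2),1/\mu_q\}$. If $\rho<1$, then
\begin{equation}\label{eq:main}
 \bar G\le\frac{A_0+4F+4aU+4ad\sigma_a^2}{1-\rho},\qquad
 \bar\Delta\le\frac{U+d(\sigma_a^2+2A_0+10F)}{1-\rho}.
\end{equation}
\end{theorem}

We obtain both bounds from a single inequality.

\begin{proposition}[A weighted actor--critic inequality]\label{prop:weighted}
Assume the hypotheses of Theorem~\ref{thm:main}, except for $\rho<1$. For all
$x,y\ge0$ with $y\,d\le\frac34x$,
\begin{equation}\label{eq:weighted}
 x\bar G+(y-ax)\bar\Delta\le x\big(\tfrac12A_0+F\big)+y\big(U+d\sigma_a^2\big).
\end{equation}
In particular, if $\rho<15/2$, then
\begin{equation}\label{eq:sharp}
 \bar G\le\tfrac12A_0+F+aU+ad\sigma_a^2,\qquad
 \bar\Delta\le\frac{U+d\big(\sigma_a^2+\frac23A_0+\frac43F\big)}{1-2\rho/15}.
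\end{equation}
\end{proposition}

\paragraph{Reading the guarantee.}
The bounds \eqref{eq:sharp} imply \eqref{eq:main} term by term. Coupling still
costs the actor the additive terms $aU$ and $ad\sigma_a^2$, but it does not
amplify the optimization error or the bias floor $F$. Both bounds stay finite
at $\rho=1$. We do not claim that the threshold $15/2$ is sharp.

\paragraph{Other weighting rules.}
The proof uses the clipping rule only through $0\le\omega\le R_{\max}$ and
$|\omega-1|\le|r-1|/\delta$. Under the same assumptions it therefore covers the
symmetric mask $\omega=r\mathbf 1\{|r-1|\le\delta\}$ and any weight between $1$
and $r$, such as a truncated ratio. The unclipped weight $\omega=r$ is among
these. Thus the theorem bounds the cost of clipping and does not establish a
benefit from it.

\section{Related Work}

\paragraph{Policy gradients and actor--critic methods.}
The score-function gradient with a baseline goes back to \citet{williams1992}.
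The relation between temporal-difference and Monte Carlo residuals used in
Lemma~\ref{lem:gae} is classical \citep[Section~6.1]{sutton2018}, and
\citet{schulman2016} observed that GAE with $\lambda=1$ is the return minus a
baseline. Finite-time actor--critic analyses include \citet{wu2020} and the
small-gain argument of \citet{olshevsky2022}. For general biased stochastic
gradients, see \citet{ajalloeian2020}. The idea of retaining the squared mean
step and cancelling it against the drift of a lower-level solution is taken
from \citet{chen2021}. Their bilevel theorem uses unbiased lower-level gradients
and a smooth solution map, neither of which is assumed here, so we prove the
one-step inequalities directly.

\paragraph{Theory of PPO and clipping.}
\citet{jin2024} study stationarity of PPO-Clip, and \citet{huang2024} prove
global optimality for a variant. \citet{doering2026} bound the bias of a
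symmetrically clipped gradient through total variation, assuming a bound on the
advantage error. \citet{wuxu2026} read a truncated ratio as a reweighting of the
sampling law. The closest work is \citet{su2026}. We retain three of their
estimates and reprove them below: the pathwise $\ell_1$ comparison for a reused
batch, the use of Pinsker's inequality on actions and on whole trajectories, and
the contraction of a critic step toward a frozen target. Our inequality for
$\omega$ is a pointwise substitute for their use of Markov's inequality.
Table~\ref{tab:compare} lists the parts that change.

\begin{table}[t]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:main}.}\label{tab:compare}
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{.46\linewidth}
>{\raggedright\arraybackslash}p{.34\linewidth}@{}}
\toprule
 & \citet[Appendices C--E]{su2026} & This paper\\
\midrule
Clipping
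& Sign-dependent derivative of the population surrogate; tail bound for the
clipping event; separate bounds for clipping and for the action ratio
& The pointwise inequality \eqref{eq:pointwise}\\
\addlinespace
GAE
& Comparison with true-value GAE; Bellman argument for its conditional mean;
subsequent baseline cancellation
& The residual identity \eqref{eq:filter} and the score formula\\
\addlinespace
Feedback
& Two open-loop theorems; step length bounded by gradient and bias;
elimination among four averages
& One weighted sum in which the mean step cancels\\
\addlinespace
Outcome
& $\rho<1$; factor $(1-\rho)^{-1}$ in both bounds
& $\rho<15/2$; no such factor in the actor bound\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Discussion}

The mean updates of PPO-Clip integrate on-policy directions against perturbed
measures. Clipping, policy drift, and batch reuse enter the closed-loop theorem
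only through the $\ell_1$ size of these perturbations, and the actor's own
progress pays for the critic lag caused by its mean step. The dependence on
$S_{\rm traj}$ comes from the single estimate \eqref{eq:batch}, which is where a
sharper statistical argument would enter.

\appendix
\section*{Appendix Contents and Proof Guide}

Appendix~\ref{app:lemmas} bounds the biases of the two updates, and
Appendix~\ref{app:closed} deduces the convergence bounds. The dependencies form
one chain:
\[
 \text{Lemma~\ref{lem:gae}}\ \longrightarrow\
 \text{Lemma~\ref{lem:bias}}\ \longrightarrow\
 \text{Proposition~\ref{prop:weighted}}\ \longrightarrow\
 \text{Theorem~\ref{thm:main}}.
\]
The only result we quote is Pinsker's inequality
\citep[Lemma~2.5]{tsybakov2009}: positive probability vectors $P,Q$ on a finite
set satisfy $\|P-Q\|_1^2\le2\sum_iP_i\log(P_i/Q_i)$.

\section{Useful Lemmas}\label{app:lemmas}

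\subsection{GAE in terms of regression residuals}

The first lemma is a deterministic statement about a parameter pair. It can
therefore be applied to iterates that were fitted to the stored batch.

\begin{lemma}[On-policy GAE bias]\label{lem:gae}
For every pair $(\theta,w)$ satisfying Assumptions~\ref{ass:bounded}
and~\ref{ass:value},
\[
 \Big\|\frac1H\sum_{h<H}\gamma^h\E_\theta[z_h\widehat A_h]-\nabla J(\theta)\Big\|
 \le G_\pi L_V\Ct\|w-w^\star(\theta)\|.
\]
\end{lemma}

\begin{proof}
Let $Y_h=G_h-V_w(s_h)$, so that $Y_H=0$. Since $G_h=\dot r_h+\gamma G_{h+1}$, we
have $\dot r_h+\gamma V_w(s_{h+1})-V_w(s_h)=Y_h-\gamma Y_{h+1}$. Substituting
this in the definition of GAE gives
\begin{equation}\label{eq:filter}
 \widehat A_h=Y_h-\gamma(1-\lambda)\sum_{j=0}^{H-2-h}(\gamma\lambda)^jY_{h+1+j}.
\end{equation}

Let $\cH_h$ be the trajectory history up to and including $s_h$. Then
$\E_\theta[z_h\mid\cH_h]=\nabla_\theta\sum_{a'}\pi_\theta(a'\mid s_h)=0$, and
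$G_0-\gamma^hY_h=\sum_{j<h}\gamma^j\dot r_j+\gamma^hV_w(s_h)$ is
$\cH_h$-measurable. Differentiating the finite sum that defines $J$, with
$\nabla_\theta\log P_\theta(\tau)=\sum_hz_h$, we obtain
\[
 \nabla J(\theta)=\frac1H\sum_{h<H}\E_\theta[z_hG_0]
 =\frac1H\sum_{h<H}\gamma^h\E_\theta[z_hY_h].
\]
So the first term of \eqref{eq:filter} contributes exactly $\nabla J(\theta)$.

For $i>h$, the score $z_h$ is $\cH_i$-measurable, and the Markov property gives
$\E_\theta[Y_i\mid\cH_i]=V^{\pi_\theta}(s_i)-V_w(s_i)$. Hence
$\|\E_\theta[z_hY_i]\|\le G_\pi L_V\|w-w^\star(\theta)\|$. The weights of these
later residuals in \eqref{eq:filter} sum to at most $\Ct$, and $\gamma^h\le1$.
\end{proof}

\subsection{Clipping and batch reuse as a change of measure}

Write $m_t=\E[g_t\mid\cF_t]$ for the mean actor step, and define the biases
\[
 b_t=m_t-\nabla J(\theta_t),\qquad
 u_t=\E[g_t^c\mid\cF_t]-\nabla_w\cL_c(\theta_t,w_t).
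\]

\begin{lemma}[Actor and critic bias]\label{lem:bias}
Under Assumptions~\ref{ass:bounded}, \ref{ass:value}, and~\ref{ass:kl}, every
$t<T$ satisfies
\[
 \E\|b_t\|^2\le a\,\E\Delta_t+F,\qquad \E\|u_t\|^2\le E_c .
\]
\end{lemma}

\begin{proof}
Fix $t$ in epoch $n$. Let $\hat\nu$, $\bar\nu$, and $\nu$ be the products of
$\widehat P_n$, $P_{\bar\theta}$, and $P_{\theta_t}$, respectively, with the
uniform law of $h$. Write $\nu[f]$ for the integral of $f$ against $\nu$. By
\eqref{eq:directions}, \eqref{eq:omega}, and uniform sampling,
\begin{equation}\label{eq:means}
 b_t=(\omega\hat\nu-\nu)[\phi]+\big(\nu[\phi]-\nabla J(\theta_t)\big),\qquad
 u_t=(\hat\nu-\nu)[\psi].
\end{equation}

\medskip\noindent\textbf{Step 1: the clipping weight.}
Every sample satisfies $0\le\omega\le R_{\max}$ and
\begin{equation}\label{eq:pointwise}
 |\omega-1|\le|r-1|/\delta .
\end{equation}
Indeed, if $|r-1|<\delta$, then $\omega=r$. Otherwise $0\le\omega\le r$ gives
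$|\omega-1|\le\max\{1,|r-1|\}\le|r-1|/\delta$.

\medskip\noindent\textbf{Step 2: distances between the measures.}
Assumption~\ref{ass:kl} reads $\bar\nu[-\log r]\le\kappa$. The measure $r\bar\nu$
is a probability, and $P_{\theta_t}(\tau)/P_{\bar\theta}(\tau)=\prod_hr(\tau,h)$.
Pinsker's inequality for the pairs $(\bar\nu,r\bar\nu)$ and
$(P_{\bar\theta},P_{\theta_t})$ therefore gives
\[
 \bar\nu\big[|r-1|\big]\le\sqrt{2\kappa},\qquad
 \|\bar\nu-\nu\|_1\le\sqrt{2H\kappa}.
\]
Let $Z=\|\hat\nu-\bar\nu\|_1=\|\widehat P_n-P_{\bar\theta}\|_1\le2$. Given the
history before the batch is drawn, $\widehat P_n(\tau)$ has mean
$P_{\bar\theta}(\tau)$ and variance at most $P_{\bar\theta}(\tau)/B$. By
Cauchy--Schwarz over $\Omega$,
\begin{equation}\label{eq:batch}
 \E Z^2\le\min\{4,S_{\rm traj}/B\}=4\epsilon_B .
\end{equation}

\medskip\noindent\textbf{Step 3: integrate.}
We have
$\omega\hat\nu-\nu=\omega(\hat\nu-\bar\nu)+(\omega-1)\bar\nu+(\bar\nu-\nu)$.
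Insert this in \eqref{eq:means}, and use Steps 1--2, the bounds on $\phi$ and
$\psi$, and Lemma~\ref{lem:gae}:
\begin{align*}
 \|b_t\|&\le G_\pi A_{\max}\big(R_{\max}Z+\sqrt{2\kappa}/\delta+\sqrt{2H\kappa}\big)
          +G_\pi L_V\Ct\sqrt{\Delta_t},\\
 \|u_t\|&\le Q_c\big(Z+\sqrt{2H\kappa}\big).
\end{align*}
These bounds hold pathwise, however $(\theta_t,w_t)$ depends on the batch.
Square them using $(c_1+\dots+c_k)^2\le k\sum_ic_i^2$, take expectations, and
apply \eqref{eq:batch}:
\begin{align*}
 \E\|b_t\|^2&\le16R_{\max}^2G_\pi^2A_{\max}^2\epsilon_B
   +8G_\pi^2A_{\max}^2\kappa(\delta^{-2}+H)+a\,\E\Delta_t\le F+a\,\E\Delta_t,\\
 \E\|u_t\|^2&\le8Q_c^2\epsilon_B+4Q_c^2H\kappa=E_c .\qedhere
\end{align*}
\end{proof}

\section{Closed-Loop Convergence Results}\label{app:closed}

\begin{proof}[Proof of Proposition~\ref{prop:weighted}]
Put $J_t=\E J(\theta_t)$, $D_t=\E\Delta_t$, and $M_t=\E\|m_t\|^2$. These are
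finite because the updates are bounded and $D_0<\infty$. By
Assumption~\ref{ass:var}, $\E\|g_t\|^2\le M_t+\sigma_a^2$.

\medskip\noindent\textbf{Step 1: one actor step.}
Smoothness gives
\[
 J_{t+1}-J_t\ge\eta\,\E\langle\nabla J(\theta_t),m_t\rangle
 -\tfrac12L_J\eta^2(M_t+\sigma_a^2).
\]
Substitute the identity
$2\langle\nabla J(\theta_t),m_t\rangle
=\|\nabla J(\theta_t)\|^2+\|m_t\|^2-\|b_t\|^2$.
With $L_J\eta\le\frac14$ and Lemma~\ref{lem:bias}, this yields
\begin{equation}\label{eq:actor}
 \E\|\nabla J(\theta_t)\|^2-aD_t+\tfrac34M_t
 \le\frac2\eta(J_{t+1}-J_t)+L_J\eta\sigma_a^2+F .
\end{equation}

\medskip\noindent\textbf{Step 2: one critic step.}
Let $p=\mu_q\beta_c/4\in(0,\frac14]$, $e_t=w_t-w^\star(\theta_t)$,
$q_t=\nabla_w\cL_c(\theta_t,w_t)$, and $\xi_t=g_t^c-\E[g_t^c\mid\cF_t]$.
Since $g_t^c=q_t+u_t+\xi_t$, the critic update reads
\[
 e_{t+1}+v_t=e_t-\beta_cq_t-\beta_c\xi_t,\qquad
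 v_t:=\beta_cu_t+w^\star(\theta_{t+1})-w^\star(\theta_t).
\]
Assumption~\ref{ass:critic} gives
$\langle q_t,e_t\rangle\ge\frac{\mu_q}2\Delta_t$ and
$\|q_t\|^2\le L_c^2\Delta_t$, so
\[
 \|e_t-\beta_cq_t\|^2\le(1-\mu_q\beta_c+L_c^2\beta_c^2)\Delta_t\le(1-2p)\Delta_t .
\]
The vector $e_t-\beta_cq_t$ is $\cF_t$-measurable and $\E[\xi_t\mid\cF_t]=0$.
Also, any two vectors satisfy
$\|e+v\|^2\ge\|e\|^2+2\langle e,v\rangle\ge(1-p)\|e\|^2-\|v\|^2/p$. Therefore
\[
 (1-p)D_{t+1}-\frac1p\E\|v_t\|^2\le\E\|e_{t+1}+v_t\|^2
 \le(1-2p)D_t+\beta_c^2\sigma_c^2 ,
\]
with no independence needed between the two minibatches. By Lemma~\ref{lem:bias}
and the Lipschitz property of $w^\star$,
$\E\|v_t\|^2\le2\beta_c^2E_c+2L_{w^\star}^2\eta^2(M_t+\sigma_a^2)$.
Rearranging, dividing by $p$, and using
$2L_{w^\star}^2\eta^2/p^2=\frac45d\le d$, we get
\begin{equation}\label{eq:critic}
 D_t-d\,M_t\le\frac{1-p}p(D_t-D_{t+1})
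 +\frac{4\beta_c\sigma_c^2}{\mu_q}+\frac{32E_c}{\mu_q^2}+d\sigma_a^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: add and telescope.}
Add $x$ times \eqref{eq:actor} to $y$ times \eqref{eq:critic}. On the left, $M_t$
has coefficient $\frac34x-y\,d\ge0$ and can be dropped. Now average over $t<T$.
The differences on the right telescope. Since $J_T\le J_{\max}$, the right side
of \eqref{eq:actor} averages to at most $\frac12A_0+F$. Since
$\frac{1-p}p(D_0-D_T)\le4D_0/(\mu_q\beta_c)$, the right side of
\eqref{eq:critic} averages to at most $U+d\sigma_a^2$. This proves
\eqref{eq:weighted}.

If $\rho<15/2$, that is, $ad<\frac34$, then $(x,y)=(1,a)$ is admissible and
gives the first bound in \eqref{eq:sharp}. The choice $(x,y)=(\frac43d,1)$ gives
the second, because $\bar G\ge0$ and $y-ax=1-2\rho/15>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\rho<1$, then \eqref{eq:sharp} applies and $0<1-\rho\le1-2\rho/15\le1$. All
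the constants are nonnegative, so each bound in \eqref{eq:sharp} is at most the
corresponding bound in \eqref{eq:main}.
\end{proof}

\end{document}
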